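\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{\large\sc Optimal Computation of Limit Spectra of Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Marchenko--Pastur equation maps a population spectral distribution (PSD) $H$ and an aspect ratio $\gamma$ to the limit empirical spectral distribution (ESD) of the sample covariance matrix. Dobriban proved that his method \textsc{Spectrode} recovers the support and the density of the ESD when $H$ has finitely many atoms and $\gamma\ne1$. His theorems give no rate.

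We introduce a method, \textsc{SpecTree}, that computes the density to a guaranteed uniform accuracy $\ep$ for every PSD and every aspect ratio. On a fixed compact interval in $(0,\infty)$ it uses $O(1/\ep)$ integrals against $H$ and $O(1/\ep)$ further operations. We prove that every deterministic algorithm needs order $1/\ep$ integrals in the worst case. When $H$ has $J$ atoms, the support and the whole density are obtained in time nearly linear in $J$ and polylogarithmic in $1/\ep$, however small the weights and however close the clusters are to merging.

As applications, we bound the error of computed moments and determine the order of the metric entropy of the class of all limit densities.
\end{abstract}

\section{Introduction}

Many procedures in high-dimensional statistics rely on the spectrum of a sample covariance matrix. Suppose that $n$ observations of dimension $p$ are available, and that $p/n\to\gamma>0$. If the eigenvalue distribution of the population covariance converges to $H$, then that of the sample covariance converges to a deterministic law $F$ \cite{MP,Sil}. This law is known only through an implicit equation, so in practice it has to be computed.

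Dobriban \cite{Dob} proposed \textsc{Spectrode} for this task. His Theorems 3.3 and 3.6 state that, for a finite atomic $H$ and $\gamma\neq1$, the computed number of support intervals, their endpoints and the density converge as a tuning parameter tends to zero. They do not say what a given accuracy costs, and the extension to general $H$ is left as an open direction. Later methods, reviewed in Section \ref{related}, either treat one point at a time or restrict the shape of the spectrum. To our knowledge, none comes with a bound on the cost of uniform accuracy for general $H$.

In this paper we remove the restrictions on $H$ and $\gamma$, and we find the exact order of the worst-case cost. The results are theoretical. We count exact arithmetic operations, and we report no numerical experiments.

\subsection{Two examples}

First take $H=\delta_1$. The density vanishes like a square root at a soft edge. Linear interpolation on a uniform grid, which is the output format of \textsc{Spectrode}, therefore needs order $\ep^{-2}$ nodes to reach uniform error $\ep$. At a cube-root cusp, which appears when two clusters touch \cite{HHN}, it needs order $\ep^{-3}$. In both cases our method uses $O(\log(1/\ep))$ polynomial pieces.

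Next, let $H$ contain order $1/\ep$ evenly spaced atoms, each with mass of order $\ep^2$. Each of them can produce its own bump, of height of order $\ep$, and an accurate method has to find all the bumps. We will see that no PSD is harder than this one.

\subsection{Highlights}

\begin{enumerate}
\item {\bf Arbitrary input.} The PSD may be singular, have unbounded support or charge the origin. The case $\gamma=1$ is included.
\item {\bf Optimal cost.} The worst-case cost has order exactly $1/\ep$, with no logarithmic factor.
\item {\bf Nearly linear time for atomic PSDs.} The constants do not depend on the weights or the spacings of the atoms.
\end{enumerate}

\subsection{Properties of \textsc{SpecTree}}

\subsubsection{Background}

Let $H\ne\delta_0$ be a probability measure on $[0,\infty)$. Away from a possible atom at $0$, the ESD $F$ has a continuous density $f$. Let $S$ be the closure of $\{x>0:f(x)>0\}$, and let $K\le\infty$ be its number of components. Let $T$ be the closure of $\supp H\setminus\{0\}$.

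Since $f$ can be unbounded near $0$, we measure the error by $\sup x|\hat f(x)-f(x)|$. This is the uniform error in the density of the logarithm of an eigenvalue, and it does not change when $H$ is rescaled.

The method accesses $H$ through the function
\begin{equation}\label{Phi}
\Phi(u)=u+\gamma\int_{(0,\infty)}\frac{tu}{u-t}\,dH(t),\qquad u\in\C\setminus T .
\end{equation}
An \emph{evaluation} is the computation of one Taylor coefficient $\Phi^{(k)}(u)/k!$, which is one integral against $H$. An \emph{operation} is an arithmetic operation or a comparison. Constants written as $C$ or hidden in $O(\cdot)$ are absolute, unless we say otherwise.

\subsubsection{Input and output of \textsc{SpecTree}}

Put $\Gamma=1+\sqrt\gamma$. The user chooses a window $[a,b]$ with $0<a<b$, an accuracy $0<\ep\le1/\Gamma$, and a number $\tau\ge b$ such that
\begin{equation}\label{tau}
\gamma\int\min(t/\tau,1)\,dH(t)\le 1/10 .
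\end{equation}
Every large enough $\tau$ qualifies. If $H$ has a finite mean, $\tau=\max(b,10\gamma\int t\,dH)$ will do. We write
\[
N=\frac{\Gamma}{\gamma\ep}>1,\qquad L=\lceil\log_2(b/a)\rceil,\qquad \Lambda=\log\frac{2\Gamma N\tau}{a}.
\]
The output is a piecewise polynomial $\hat f$. When $T$ is bounded and its gaps are given, the method also accepts a mesh $\delta>0$ and returns a union $\hat S$ of $\hat K$ disjoint compact intervals.

\subsubsection{Correctness and cost of \textsc{SpecTree}}

We prove the following.
\begin{enumerate}
\item \emph{Support} (Theorem \ref{support}). We have $S\subset\hat S\subset S+[-\delta,\delta]$ and $\hat K\le K$. Equality holds as soon as all gaps of $S$ are longer than $2\delta$.
\item \emph{Density} (Theorem \ref{density}). For every $H$ and $\gamma$,
\begin{equation}\label{acc}
\sup_{a\le x\le b}x\,|\hat f(x)-f(x)|\le\ep .
\end{equation}
\item \emph{Cost} (Theorems \ref{cost} and \ref{atomic}). For every $H$, the density costs $O(L(N+\log\Gamma)+\log(\tau/a))$ evaluations and operations. For $J$ atoms, $O(J\Lambda^2(\Lambda^2+\log^2J))$ operations suffice in total, including those spent on evaluations.
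\item \emph{Optimality} (Theorem \ref{lower}). For $b=2a$ and $\ep\le10^{-5}/\Gamma$, every deterministic algorithm achieving \eqref{acc} needs at least $10^{-5}N/2$ integrals against some $H$.
\end{enumerate}
Corollary \ref{global} passes from a window to the whole half-line. Section \ref{theory} presents the method and the proofs, Section \ref{apps} gives applications, and Section \ref{related} discusses earlier work.

\section{Theoretical Results}\label{theory}

\subsection{Background}

Let $\C^+$ be the upper half-plane, and $D(z,r)$ the open disc with centre $z$ and radius $r$. Let $v$ be the Stieltjes transform of the companion law $\underline F=\gamma F+(1-\gamma)\delta_0$. For $z\in\C^+$, the value $v(z)$ is the only solution in $\C^+$ of the Silverstein equation \cite{Sil,SC}
\[
-\frac1v=z-\gamma\int\frac{t\,dH(t)}{1+tv}.
\]
In terms of $\omega=-1/v$, this reads $\Phi(\omega(z))=z$. Define
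\[
d\nu(t)=\gamma t^2\,dH(t),\qquad \varphi(u)=\int\frac{d\nu(t)}{|t-u|^2},\qquad \Omega=\{u\in\C^+:\varphi(u)<1\}.
\]
Since $tu/(u-t)=t+t^2/(u-t)$, we have
\begin{equation}\label{basic}
\im\Phi(u)=(1-\varphi(u))\im u,\qquad \Phi'(u)=1-\int\frac{d\nu(t)}{(t-u)^2}.
\end{equation}
So $\Omega$ consists of those $u\in\C^+$ with $\Phi(u)\in\C^+$. By uniqueness, $\omega$ maps $\C^+$ conformally onto $\Omega$, with inverse $\Phi$. In particular, $v$ is injective on $\C^+$.

\subsection{Our approach}

The method is organized around the quantity
\begin{equation}\label{rho}
\rho(z)=\im u\cdot|\Phi'(u)|=\frac{\im\omega(z)}{|\omega'(z)|}=\frac{\im v(z)}{|v'(z)|},\qquad u=\omega(z),
\end{equation}
which costs one evaluation once $u$ is known. We will show that $v$ continues analytically to $D(z,\rho(z)/8)$, even if this disc crosses the real axis. Thus a large $\rho$ guarantees that one Taylor polynomial represents the density on a whole interval. A small $\rho$ means that $v$ varies quickly, and we then halve the interval. This cannot happen often. Each halving uses up a definite area in the range of $v$, and no area is used twice because $v$ is injective.

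We never need to solve the Silverstein equation accurately. Call $u\in\C^+$ an \emph{anchor} for a target $z_*\in\C^+$ if
\[
|\Phi(u)-z_*|\le\tfrac1{10}\im z_* .
\]
An anchor lies in $\Omega$, so $v(z)=-1/u$ holds \emph{exactly} at the nearby point $z=\Phi(u)$. We move an anchor from a target $z_1$ to a target $z_2$, where $|z_2-z_1|\le\frac1{12}\im z_2$, by the Newton step
\begin{equation}\label{newton}
u\longleftarrow u+\frac{z_2-\Phi(u)}{\Phi'(u)} .
\end{equation}
An interval $I$ with midpoint $x_I$ and length $|I|$ has the target $z_I=x_I+i|I|$.

Algorithm \ref{alg} describes the density computation. The optional rule 0 uses the set $\hat S$ of Section \ref{sec:support}, and is switched on only in Theorem \ref{atomic}.

\begin{algorithm}[ht]
\caption{\textsc{SpecTree}: the density of the limit ESD}\label{alg}
Set $d=\lceil\log_2(25\Gamma N^3)\rceil$, and cover $[a,b]$ by the \emph{octaves} $[q,2q]$, $q=a,2a,\dots,2^{L-1}a$.

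\smallskip
Start from the anchor $u=i\tau$ for the target $i\tau$. Move it horizontally to $(\frac32+i)\tau$, and then along the ray toward $0$, recording an anchor for each $z_{[q,2q]}=(\frac32+i)q$.

\smallskip
Process each octave recursively, starting with $I=[q,2q]$. Given an interval $I$ of \emph{depth} $j$, that is, $|I|=2^{-j}q$, and an anchor $u$ for $z_I$, compute
\[
z=\Phi(u),\qquad \rho=\im u\cdot|\Phi'(u)|,\qquad \sigma_I=\frac{q\im(-1/u)}{\gamma\ep}.
\]
Apply the first rule whose condition holds.
\begin{enumerate}
\item[0.] (Optional.) If $I\cap\hat S=\emptyset$, set $\hat f=0$ on $I$.
\item[1.] If $\rho\ge20|I|$, let $r=\lceil\log_2\max(\sigma_I,1)\rceil$. Find the Taylor polynomial $P$ of $v$ at $z$ of degree $r$, by reverting the series of $\Phi$ at $u$ and taking the negative reciprocal. Set $\hat f(x)=\im P(x)/(\pi\gamma)$ on $I$.
\item[2.] If $\sigma_I\le1/88$ and $\im u\le|u|/24$, set $\hat f=0$ on $I$.
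\item[3.] If $j=d$, set $\hat f=0$ on $I$.
\item[4.] Otherwise \emph{split} $I$. For each half $I'$, move the anchor from $z_I$ to $z_{I'}$ in $14$ equal steps, and process $I'$.
\end{enumerate}
\end{algorithm}

\subsection{Correctness of \textsc{SpecTree}}

\subsubsection{Summary of Silverstein and Choi's results}

\begin{lemma}[Silverstein and Choi \cite{SC}, Theorems 1.1, 4.1 and 4.2]\label{SC}
\ \begin{enumerate}
\item For each $x>0$, the limit $v(x)$ of $v(z)$ as $z\to x$ in $\C^+$ exists. It is continuous in $x$, and $f(x)=\im v(x)/(\pi\gamma)$.
\item A real $x$ lies outside $\supp\underline F$ if and only if $x=\Phi(\xi)$ for some real $\xi\notin T\cup\{0\}$ with $\Phi'(\xi)>0$. In that case $v(x)=-1/\xi$.
\end{enumerate}
\end{lemma}

For real $\xi\notin T$ we have $\Phi'(\xi)=1-\varphi(\xi)$. Put $U=\{\xi\in\R\setminus T:\varphi(\xi)<1\}$. Part 2 says that $\Phi$ is a homeomorphism from $U\setminus\{0\}$ onto $\R\setminus\supp\underline F$.

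The set $\supp\underline F$ equals $S$, unless $\underline F$ has an isolated atom at $0$. This happens exactly when $0\in U$. Indeed, if $0\in U$, then $\Phi(0)=0$, and part 2 shows that $v$ has an isolated pole at $0$. Conversely, at an isolated atom $\omega$ is analytic, with $\omega(0)=0$ and $\omega'(0)>0$. Part 2 then puts a punctured neighbourhood of $0$ in $U$, so $0\notin T$ and $\Phi'(0)=1/\omega'(0)>0$. We conclude that
\begin{equation}\label{homeo}
\Phi:U\to\R\setminus S\ \text{ is a homeomorphism, and }\ 0<\Phi'\le1\text{ on }U .
\end{equation}

\subsubsection{Correctness of the support}\label{sec:support}

This step is a quantitative form of the convexity search of Ledoit and Wolf \cite{LW}, and it does not need $H$ to be atomic. Suppose that $t_{\max}=\max T$ is finite. Let $G$ run over the components of $\R\setminus T$ that are longer than $\delta$, including the two unbounded ones.

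For each $G$, find the first and last points $\xi_-,\xi_+$ of the grid $\delta\mathbb Z$ in $U\cap G$, if there are any. On an unbounded side of $G$ use $\pm\infty$, with $\Phi(\pm\infty)=\pm\infty$. Let $\hat S$ be the complement of the union of the open intervals $(\Phi(\xi_-),\Phi(\xi_+))$.

\begin{theorem}{\bf Correctness of $\hat K$ and of the endpoints:}\label{support}
Let $T$ be bounded, with $J\le\infty$ components, and let $\gamma>0$.
\begin{enumerate}
\item $S\subset\hat S\subset S+[-\delta,\delta]$, $\hat K\le K$, and $\hat K\to K$ as $\delta\to0$.
\item If all bounded gaps of $S$ are longer than $2\delta$, then $\hat K=K$, and each computed endpoint is within $\delta$ of the true one.
\item The search uses $O\big((1+\min(J,t_{\max}/\delta))\log(2+\Gamma t_{\max}/\delta)\big)$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\varphi$ is strictly convex on each component $G$ of $\R\setminus T$, so $U\cap G$ is an open interval or is empty. By \eqref{homeo}, the nonempty ones correspond bijectively to the components of $\R\setminus S$, and $\Phi$ is increasing and $1$-Lipschitz on each.

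If $U\cap G$ contains two grid points, then $\xi_\pm$ are within $\delta$ of its finite ends. The computed gap is then the true gap, shortened by at most $\delta$ at each finite end. If $U\cap G$ contains at most one grid point, then it has length at most $2\delta$. So does the true gap, and all its points are within $\delta$ of $S$. Different computed gaps lie in different true gaps. This proves claims 1 and 2.

On the grid points of a bounded $G$, the values of $\varphi$ form a strictly convex sequence. One binary search, comparing neighbours, finds its minimum, and two more find $\xi_\pm$. On an unbounded $G$ the function $\varphi$ is monotone, and $\varphi(\xi)<1$ for $|\xi|>\Gamma t_{\max}$. At most $2+\min(J,t_{\max}/\delta)$ components are examined, which gives claim 3.
\end{proof}

\subsubsection{Correctness of the density}

\begin{theorem}{\bf Correctness of $\hat f$:}\label{density}
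Let $H\ne\delta_0$ be any probability measure on $[0,\infty)$, and let $\gamma>0$. Algorithm \ref{alg} is well defined, and its output satisfies \eqref{acc}.
\end{theorem}

We prove the theorem after five lemmas. In them, $u\in\Omega$, $y=\im u$, $z=\Phi(u)$, $\rho=\rho(z)$, $\varphi=\varphi(u)$, and
\[
Q=\int\frac{d\nu(t)}{|t-u|^4}.
\]
Taking real parts in \eqref{basic} gives
\begin{equation}\label{real}
\re\Phi'(u)=1-\varphi+2y^2Q .
\end{equation}
Hence $\re\omega'>0$ on $\C^+$, and $\rho\ge y(1-\varphi)=\im z$.

The first lemma is the key estimate. Near an edge or a cusp, $\Phi'(u)$ is small. The lemma shows that the Taylor remainder is then small in proportion, whatever $H$ is.

\begin{lemma}{\bf Control of $\Phi$ by its first derivative:}\label{key}
For $|h|<y$,
\begin{equation}\label{rem}
|\Phi(u+h)-z-h\Phi'(u)|\le\frac32\,|\Phi'(u)|\,\frac{|h|^2}{y-|h|}.
\end{equation}
Moreover, $\rho$ is $4$-Lipschitz on $\C^+$.
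\end{lemma}

\begin{proof}
The remainder equals $-h^2\int(t-u)^{-2}(t-u-h)^{-1}\,d\nu(t)$. We split the integral using
\[
\frac1{t-u-h}=\frac1{t-\bar u}+\frac{2iy+h}{(t-u-h)(t-\bar u)}.
\]
The first term contributes
\[
\int\frac{d\nu(t)}{(t-u)^2(t-\bar u)}=\frac1{2iy}\int\Big(\frac1{(t-u)^2}-\frac1{|t-u|^2}\Big)d\nu(t)=\frac{1-\varphi-\Phi'(u)}{2iy}.
\]
By \eqref{real}, $0\le1-\varphi\le\re\Phi'(u)$, so this has modulus at most $|\Phi'(u)|/(2y)$.

For the second term, we use $|t-u-h|\ge(1-|h|/y)|t-u|$ and the bound $2y^2Q\le|\Phi'(u)|$ from \eqref{real}. Its contribution has modulus at most
\[
\frac{(2y+|h|)\,yQ}{y-|h|}\le\frac{|\Phi'(u)|}{2y}\cdot\frac{2y+|h|}{y-|h|}.
\]
The two bounds add up to \eqref{rem}.

Letting $h\to0$ gives $y|\Phi''(u)|\le3|\Phi'(u)|$. So the gradient of $y|\Phi'(u)|$ in the variable $u$ has norm at most $4|\Phi'(u)|$. In the variable $z$, its norm is at most $4$.
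\end{proof}

\begin{lemma}{\bf Correctness of the Newton step:}\label{step}
Let $u$ be an anchor for $z_1$, and let $|z_2-z_1|\le\frac1{12}\im z_2$. Then \eqref{newton} yields a point $u'\in\C^+$ with $|\Phi(u')-z_2|\le0.09\im z_2$. In particular, $u'$ is an anchor for $z_2$.
\end{lemma}

\begin{proof}
We have $|z_2-z|\le(\frac1{12}+\frac{13}{120})\im z_2=\frac{23}{120}\im z_2$, and so $\rho\ge\im z\ge\frac{97}{120}\im z_2$. The step $h$ satisfies $|h|/y=|z_2-z|/\rho\le\frac{23}{97}$. By \eqref{rem}, the new residual is at most $\frac32\cdot\frac{23}{120}\cdot\frac{23}{74}\im z_2<0.09\im z_2$.
\end{proof}

\begin{lemma}{\bf Continuation across the real axis:}\label{cont}
The function $v$ continues analytically to $D(z,\rho/8)$, and $|v-v(z)|\le\frac13\im v(z)$ there. If $P$ is its Taylor polynomial of degree $r$ at $z$, then
\[
|v(x)-P(x)|\le\tfrac13\,2^{-r}\im v(z)\qquad\text{whenever }|x-z|\le\rho/16 .
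\]
\end{lemma}

\begin{proof}
On the circle $|h|=y/4$ we have $|h\Phi'(u)|=\rho/4$, while the remainder \eqref{rem} is at most $\rho/8$. Let $z'\in D(z,\rho/8)$. By Rouch\'e's theorem, $\Phi(u+h)=z'$ has exactly one solution with $|h|<y/4$, and it is simple. So this solution is analytic in $z'$. If $z'\in\C^+$, then $u+h\in\Omega$, and hence $u+h=\omega(z')$. Thus $-1/(u+h)$ continues $v$, and
\[
\Big|\frac1u-\frac1{u+h}\Big|\le\frac{y/4}{\frac34|u|^2}=\frac13\im v(z).
\]
By Cauchy's inequalities, the term of degree $k\ge1$ is at most $\frac13 2^{-k}\im v(z)$ in modulus when $|x-z|\le\rho/16$. Summing over $k>r$ finishes the proof.
\end{proof}

The next two lemmas justify rules 2 and 3.

\begin{lemma}{\bf Bounding the density from one anchor:}\label{box}
If $y\le|u|/24$, then $\im v(x)\le44\im v(z)$ for all $x>0$ with $|x-\re z|\le\im z$.
\end{lemma}

\begin{proof}
Let $z'=x+is$ with $0<s<\im z$, and put $z_\pm=z'+(\im z-s)(i\pm1)$. These two points lie on the horizontal line through $z$, within $2\im z$ of $z$. On that line $|\omega'|=\im\omega/\rho\le\im\omega/\im z$. Gronwall's inequality gives $|\omega(z_\pm)-u|\le(e^2-1)y$.

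The derivative of $\im\omega\pm\re\omega$ along the vector $i\pm1$ is $2\re\omega'>0$. Therefore, for both signs,
\[
\im\omega(z')\pm\re(\omega(z')-u)\le\im\omega(z_\pm)\pm\re(\omega(z_\pm)-u)\le y+\sqrt2(e^2-1)y\le11y .
\]
It follows that $|\omega(z')-\re u|\le11y$, so $|\omega(z')|\ge|u|-12y\ge|u|/2$. Hence
\[
\im v(z')=\frac{\im\omega(z')}{|\omega(z')|^2}\le\frac{44y}{|u|^2}=44\im v(z).
\]
Now let $s\to0$.
\end{proof}

\begin{lemma}{\bf Bounds on $v$ and $\rho$:}\label{size}
We have $|zv(z)|\le\Gamma$ and $\rho\ge\Gamma^{-4}|z|\,\big(|z|\im v(z)\big)^3$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|z/u-1|=\gamma|\int t(u-t)^{-1}dH|\le\sqrt{\gamma\varphi}\le\sqrt\gamma$. This is the first claim.

Put $\beta=\gamma\int t|t-u|^{-2}dH(t)$, so that $\beta^2\le\gamma Q$. Writing $1/(u-t)=(\bar u-t)/|t-u|^2$ in \eqref{Phi} gives
\begin{equation}\label{beta}
z=(1-\varphi)u+|u|^2\beta .
\end{equation}
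Let $A=|z|\im v(z)=|z|y/|u|^2$ and $R=\re\Phi'(u)$. By \eqref{real} and \eqref{beta},
\[
A\le(1-\varphi)+y\beta\le\sqrt R+\sqrt{\gamma R}=\Gamma\sqrt R .
\]
By the first claim, $y=A|u|^2/|z|\ge A|z|/\Gamma^2$. So $\rho\ge yR\ge|z|A^3/\Gamma^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
By \eqref{tau}, $|\Phi(i\tau)-i\tau|\le\gamma\int\min(t,\tau)\,dH\le\tau/10$, so $i\tau$ is an anchor for itself. The segment from $z_I$ to $z_{I'}$ has length $\frac{\sqrt5}2|I'|<\frac{14}{12}|I'|$ and stays at height at least $|I'|$. Lemma \ref{step} therefore applies to every step, and all the points $u$ are anchors.

Let $I\subset[q,2q]$ be processed, and let $x\in I$. Since $|z-z_I|\le|I|/10$,
\begin{equation}\label{geom}
\im z\ge0.9|I|,\qquad|x-\re z|\le0.6|I|,\qquad|x-z|\le1.22|I|,\qquad|z|\ge q .
\end{equation}
Under rule 0 the output is exact, because $S\subset\hat S$. For the other rules we show that $x|\pi\gamma\hat f(x)-\im v(x)|\le\gamma\ep$, which implies \eqref{acc}.

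\emph{Rule 1.} Here $|x-z|\le0.061\rho<\rho/16$. Lemma \ref{cont} gives
\[
x|v(x)-P(x)|\le\tfrac23\,q\,2^{-r}\im v(z)=\tfrac23\,2^{-r}\sigma_I\gamma\ep\le\tfrac23\gamma\ep .
\]

\emph{Rule 2.} Lemma \ref{box} gives $x\im v(x)\le88q\im v(z)=88\sigma_I\gamma\ep\le\gamma\ep$.

\emph{Rule 3.} Rule 1 did not apply, so $\rho(z)<20|I|$. As $\rho$ is $4$-Lipschitz,
\[
\limsup_{s\to0}\rho(x+is)\le24.88|I|\le\frac q{\Gamma N^3}=\frac{q(\gamma\ep)^3}{\Gamma^4}.
\]
Lemma \ref{size} at $x+is$, with $s\to0$, gives $x(x\im v(x))^3\le q(\gamma\ep)^3$. Since $x\ge q$, we get $x\im v(x)\le\gamma\ep$.
\end{proof}

\begin{corollary}\label{global}
Set $\hat f=0$ outside $[a,b]$.
\begin{enumerate}
\item If $\supp H\subset[t_{\min},t_{\max}]\subset(0,\infty)$ and $\gamma\ne1$, take $a=t_{\min}(1-\sqrt\gamma)^2$ and $b=t_{\max}\Gamma^2$. Then $\sup_{x\ne0}|\hat f(x)-f(x)|\le\ep/a$.
\item For any $H$ and $\gamma$, take $a=\ep$ and $b=1/\ep$. Then $\sup_{x>0}x|\hat f(x)-f(x)|\to0$ as $\ep\to0$.
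\end{enumerate}
\end{corollary}

\begin{proof}
In case 1, monotonicity of eigenvalues places the quantiles of $F$ between $t_{\min}$ and $t_{\max}$ times those of the standard Marchenko--Pastur law. So $S\subset[a,b]$.

In case 2, we need $xf(x)\to0$ as $x\to0$ and as $x\to\infty$. If $f(x)>0$ and $u=\omega(x)$, then $\varphi(u)=1$, and \eqref{beta} gives $x\im v(x)=\gamma\int ty|t-u|^{-2}dH$. Fix $R\ge2$. Outside $[|u|/R,R|u|]$ the integrand is at most $4/R$. Inside, we use Cauchy--Schwarz and $y^2Q\le\varphi(u)=1$. This yields
\[
x\im v(x)\le4\gamma/R+\big\{\gamma H([|u|/R,R|u|])\big\}^{1/2}.
\]
Hence $x\im v(x)\to0$ as $|u|\to0$ or $|u|\to\infty$. If $x\to\infty$, then $|u|\ge x/\Gamma\to\infty$. If $x\to0$, then either $|u|\le\sqrt x$, or $x\im v(x)\le x/|u|\le\sqrt x$.
\end{proof}

\subsection{Computational efficiency}

\subsubsection{Arbitrary measures}

\begin{theorem}{\bf Cost for an arbitrary PSD:}\label{cost}
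For every $H$ and $\gamma$, the number of evaluations, the number of operations and the number of output coefficients of Algorithm \ref{alg}, without rule 0, are all
\[
O\big(L(N+\log\Gamma)+\log(\tau/a)\big).
\]
\end{theorem}

The proof rests on a packing argument. Fix an octave, and let $m_k$, for $k\in\mathbb Z$, count its split intervals with $2^k\le\sigma_I<2^{k+1}$.

\begin{lemma}{\bf Number of splits:}\label{pack}
Every processed interval has $\sigma_I\le N$, and $1/8\le\sigma_{I'}/\sigma_I\le8$ when $I'$ is a half of $I$. Moreover, $m_k\le CN2^{-k}$ for all $k$, and $\sum_{k\le-8}m_k\le Cd$.
\end{lemma}

\begin{proof}
Put $V=qv/(\gamma\ep)$ and $V_I=V(z)$, where $z=\Phi(u)$ comes from the anchor of $I$. Then $\im V_I=\sigma_I$. By Lemma \ref{size} and \eqref{geom}, $|V_I|\le N$.

By \eqref{rho}, the gradient of $\log\im v$ has norm $1/\rho\le1/\im z$. The points $z$ belonging to $I$ and $I'$ are at most $1.42|I'|$ apart, and both have height at least $0.9|I'|$. As $e^{1.42/0.9}<8$, the ratio bound follows.

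The discs $D(z_I,0.3|I|)\subset\C^+$ are pairwise disjoint. Indeed, at equal depths the centres are at least $|I|$ apart, and at different depths the ranges of heights do not overlap. So the smaller discs $D(z,|I|/5)$ are disjoint. Their images under $V$ are disjoint too, because $V$ is injective. If $I$ is split, then $|V'(z)|=\sigma_I/\rho>\sigma_I/(20|I|)$. By Koebe's quarter theorem, the image of $D(z,|I|/5)$ contains $D(V_I,\sigma_I/400)$.

The intervals counted by $m_k$ thus give disjoint discs $D(V_I,2^k/400)$. They lie in a rectangle of width $4N$ and height $2^{k+2}$. Comparing areas, $m_k\le CN2^{-k}$.

Now let $k\le-8$. Then $\sigma_I<1/88$. Since rule 2 did not apply, $\im u>|u|/24$, which means $|V_I|<24\sigma_I$. The discs then lie in $D(0,49\cdot2^k)$, so $m_k\le C$. Finally, all the values $\sigma_I$ in the octave are within a factor $8^d$ of the value at depth $0$. So only $O(d)$ of the $m_k$ are nonzero.
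\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
The initial path takes $O(\log(2\tau/a))$ Newton steps. A Taylor polynomial of degree $r$ needs $r+1$ evaluations and, by schoolbook series reversion, $O((r+1)^3)$ operations. The interval of depth $0$ in an octave therefore costs $O(\log^3(2N))=O(N)$.

We charge every other interval to its parent. A parent counted by $m_k$ pays for $28$ Newton steps and at most two polynomials. Their degrees are at most $k_++4$, where $k_+=\max(k,0)$. By Lemma \ref{pack}, the total for the octave is
\begin{equation}\label{sum}
C\sum_km_k(1+k_+)^3\le C'd+C'N\sum_{k\ge-7}2^{-k}(1+k_+)^3=O(d+N)=O(N+\log\Gamma).
\end{equation}
Summing over the $L$ octaves finishes the proof.
\end{proof}

\subsubsection{Atomic and regular measures}

Call $H$ \emph{regular} if $T$ is a finite union of points and compact intervals in $(0,\infty)$, and $\varphi>1$ on $T$, the value $+\infty$ being allowed. Examples are finite mixtures of point masses, uniform laws, and laws on an interval whose density is continuous, positive inside, and vanishes like a square root at the ends, all supported in $(0,\infty)$. For these, $\varphi=+\infty$ on $T$.

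\begin{theorem}{\bf Cost for atomic and regular PSDs:}\label{atomic}
Let $\tau\ge t_{\max}$. Compute $\hat S$ with mesh $\delta=2^{-d}a$, and run Algorithm \ref{alg} with rule 0.
\begin{enumerate}
\item If $H$ is a mixture of $J$ point masses, then $\hat f$ has $O(J\Lambda)$ pieces, each of degree $O(\Lambda)$. Both $\hat S$ and $\hat f$ can be computed from the atoms and weights in $O(J\Lambda^2(\Lambda^2+\log^2J))$ operations.
\item If $H$ is regular, then $\hat f$ has $O(\Lambda)$ pieces and the method uses $O(\Lambda^2)$ evaluations. In this case the constants depend on $H$ and $\gamma$.
\end{enumerate}
\end{theorem}

When $f(x)>0$ we have $\omega(x)\in\C^+$, so $\rho$ extends continuously to $x$, with value $\rho(x)=\im\omega(x)\,|\Phi'(\omega(x))|$.

\begin{lemma}{\bf A lower bound for $\rho$ on the support:}\label{branch}
In both cases of Theorem \ref{atomic}, there is a finite set $E\subset\C$ such that $\rho(x)\ge\dist(x,E)/8$ whenever $x>0$ and $f(x)>0$. In case 1, $|E|\le2J$.
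\end{lemma}

\begin{proof}
We first find $E$ with the following property. For each such $x\notin E$, the disc $D_x=D(x,\dist(x,E))$ carries an analytic map $g:D_x\to\C\setminus T$ with $\Phi\circ g=\mathrm{id}$ and $g(x)=\omega(x)$.

In case 1, $\Phi$ is rational with simple poles, and $\Phi'$ has at most $2J$ zeros. Let $E$ be the set of critical values. Then $\Phi$ is an unbranched covering over $D_x$, so $g$ exists.

In case 2, let $\mathcal W$ be the closure of $\{\omega(x):x>0,\ f(x)>0\}$. We have $\varphi(\omega(x))=1$ at these points. So $\mathcal W$ is bounded, and by Fatou's lemma it misses $T$. Each $u_0\in\mathcal W$ has a neighbourhood $W\subset\C\setminus T$ which $\Phi$ maps onto a disc $D(\Phi(u_0),2s)$ as a covering, branched at most over the centre. Finitely many of the sets $W\cap\Phi^{-1}(D(\Phi(u_0),s))$ cover $\mathcal W$. Let $E$ consist of the corresponding centres. If $\omega(x)$ lies in one of these sets, then $\dist(x,E)\le|x-\Phi(u_0)|<s$. So $D_x\subset D(\Phi(u_0),2s)\setminus\{\Phi(u_0)\}$, and $g$ exists.

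The map $g$ is injective, and $g^*(z)=\overline{g(\bar z)}$ is another right inverse of $\Phi$ on $D_x$. Suppose that $g(z_1)=g^*(z_2)$. Applying $\Phi$ gives $z_1=z_2$. Since $\Phi'(g(z_1))\ne0$, the two inverses agree near $z_1$, and hence on $D_x$. This is impossible, because $g(x)$ is not real. So $g$ omits the value $\overline{\omega(x)}$. Koebe's quarter theorem gives $\frac14\dist(x,E)\,|g'(x)|\le2\im\omega(x)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{atomic}]
A split interval $I$ meets $\hat S$, and $\delta\le|I|$. By Theorem \ref{support}, some $x$ with $f(x)>0$ lies within $2|I|$ of $I$. By \eqref{geom} and the Lipschitz bound,
\[
\rho(x)\le20|I|+4\cdot3.22|I|\le33|I|.
\]
Lemma \ref{branch} then gives a point $e\in E$ with $\dist(e,I)\le300|I|$.

At a depth $j\ge10$ this forces $\re e\in[q/2,5q/2]$. So each $e$ accounts for at most three octaves, and for $O(1)$ intervals of depth $j$ in each. Depths below $10$ contain $O(L)$ intervals in all. The number of processed intervals is therefore $O(L+|E|d)$. Also $L$, $d$, the degrees $r\le\lceil\log_2N\rceil$ and $\log(2+\Gamma t_{\max}/\delta)$ are all $O(\Lambda)$. Together with Theorem \ref{support}, this proves case 2 and the bound on the pieces in case 1.

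It remains to count operations in case 1. We use two standard facts \cite[Chapter 10]{GG}. A sum of $J$ simple fractions can be put over a common denominator in $O(J\log^2(2J))$ operations. A polynomial of degree $O(J)$ can be evaluated at $m$ points in $O((J+m)\log^2(2J))$ operations. By the first fact, we can write $\Phi$ as a ratio of two polynomials of degree at most $J+1$.

We run the binary searches of Section \ref{sec:support} in parallel. We also process all intervals of the same depth in parallel, and postpone the Taylor polynomials to the end. Including the initial path, this makes $O(\Lambda)$ batches with $O(J\Lambda)$ points in total, and costs $O(J\Lambda\log^2(2J))$ operations. Rule 0 is one binary search per interval.

Finally, we evaluate $O(\Lambda)$ derivatives of the two polynomials at the $O(J\Lambda)$ anchors where rule 1 applies. This takes $O(J\Lambda^2\log^2(2J))$ operations. Series division and reversion then take $O(\Lambda^3)$ operations per piece.
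\end{proof}

\subsubsection{Optimality}

We now allow an algorithm to request integrals $\int g\,dH$ of arbitrary complex-valued functions $g$, chosen adaptively, and to do unlimited computation.

\begin{theorem}{\bf Lower bound:}\label{lower}
Let $M$ be an integer with $1/\gamma\le M\le2\cdot10^{-5}N$. Suppose that a deterministic algorithm achieves \eqref{acc} on $[a,2a]$ for every PSD on $(0,2a]$ with at most $2M+1$ atoms. Then it requests at least $M/2$ integrals for one of them.

In particular, if $\ep\le10^{-5}/\Gamma$, then at least $10^{-5}N/2$ integrals are needed in the worst case over PSDs on $(0,2a]$.
\end{theorem}

For these PSDs one can take $\tau=2a\max(1,10\gamma)$, and Theorem \ref{cost} gives $O(N+\log\Gamma)$. So the bounds match in both $\ep$ and $\gamma$, up to the additive term $\log\Gamma$.

The hard examples are combs whose teeth come in pairs. Put
\[
\theta=10^{-4},\quad s=\frac1{4M},\quad w=\frac{\theta s^2}\gamma,\quad t_0=\frac1{3\Gamma},\quad t_j=1+js\quad(1\le j\le2M).
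\]
Since $\gamma M\ge1$, we have $2Mw\le1/2$. For $c\in[-1,1]^M$, define
\[
H_c=(1-2Mw)\delta_{t_0}+w\sum_{k=1}^M\big[(1+c_k)\delta_{t_{2k-1}}+(1-c_k)\delta_{t_{2k}}\big].
\]
A subscript $c$ will mark the objects attached to $H_c$. Let $\mu=\gamma(1-2Mw)t_0$ and $q=\mu+0.9$.

\begin{lemma}{\bf Each tooth is visible:}\label{tooth}
If $c_k=1$ and $c'_k=-1$ for some $k$, then there is $x\in[q,2q]$ with
\[
f_{c'}(x)=0,\qquad xf_c(x)\ge6\cdot10^{-5}\,\frac{\Gamma}{\gamma M}.
\]
\end{lemma}

\begin{proof}
Let $t=t_{2k-1}\in(1,3/2]$, and consider the strip $|\re u-t|\le s/2$. There, for both measures, the atom $t_0$ contributes at most $\gamma t_0^2/(2/3)^2\le1/4$ to $\varphi$. The teeth other than $t$ contribute at most
\[
\tfrac92\theta\sum_{j\ne0}(|j|-\tfrac12)^{-2}=\tfrac92\pi^2\theta<\tfrac14 .
\]

The measure $H_{c'}$ has no atom at $t$. So $\varphi_{c'}\le1/2$ on the strip, and $\Phi'_{c'}\ge1/2$ on its real segment. By Lemma \ref{SC}, $f_{c'}$ vanishes at distance less than $s/4$ from $\Phi_{c'}(t)$.

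The measure $H_c$ has mass $2w$ at $t$. So $\varphi_c(t+iy)$ exceeds $2\theta s^2t^2/y^2$ by at most $1/2$, and it is strictly decreasing in $y$. It equals $1$ at some $y\in[0.014s,0.03s]$. Put $u=t+iy$, so that $|u|^2\le3$. The number $x=\Phi_c(u)$ is real by \eqref{basic}.

We locate $x$. From $t'u/(u-t')=-u+u^2/(u-t')$ we get
\[
|\Phi_c(u)-\Phi_{c'}(u)|\le2\theta s^3|u|^2\sum_{l=1}^M\frac1{|u-t_{2l-1}||u-t_{2l}|}\le6\theta s^3\Big(\frac1{ys}+\frac4{s^2}\Big)\le0.05s .
\]
Here $1/(ys)$ bounds the term $l=k$, and the other terms sum to at most $2s^{-2}\sum_{j\ge1}j^{-2}$. Also $|\Phi'_{c'}|\le3/2$ on the strip, so $|\Phi_{c'}(u)-\Phi_{c'}(t)|\le0.045s$. Thus $|x-\Phi_{c'}(t)|\le0.1s$, and $f_{c'}(x)=0$.

In the formula \eqref{Phi} for $\Phi_{c'}(t)$, the atom $t_0$ contributes $\mu+\mu t_0/(t-t_0)\in[\mu,\mu+1/6]$. The teeth contribute at most $2M\cdot\frac92\theta s<0.001$ in modulus. Hence $x-\mu\in[0.9,1.8]$, so $x\in[q,2q]$. Moreover,
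\[
q\ge\frac{\gamma}{6\Gamma}+0.9\ge\frac{\Gamma-2}6+0.9\ge\frac\Gamma6 .
\]
The points directly above $u$ lie in $\Omega_c$, so $\omega_c(x)=u$ by Lemma \ref{SC}. Therefore
\[
xf_c(x)=\frac{xy}{\pi\gamma|u|^2}\ge\frac{0.014}{72\pi}\cdot\frac\Gamma{\gamma M}\ge6\cdot10^{-5}\,\frac\Gamma{\gamma M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By scale invariance we may take $a=q$. Each $H_c$ is then supported in $(0,2a]$. Suppose that the algorithm requests fewer than $M/2$ integrals on $H_0$, the comb with $c=0$. The condition that these integrals have the same values for $H_c$ amounts to fewer than $M$ real homogeneous linear equations in $c$. So there is a solution $c\in[-1,1]^M$ with $c_k=1$ for some $k$.

By induction on the requests, the algorithm receives the same answers for $H_c$ and $H_{-c}$. It therefore returns the same $\hat f$ for both. But by Lemma \ref{tooth}, $x|f_c(x)-f_{-c}(x)|\ge3\Gamma/(\gamma N)=3\ep$ at some $x\in[a,2a]$. This contradicts \eqref{acc}.

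If $\ep\le10^{-5}/\Gamma$, then $10^{-5}N\ge\Gamma^2/\gamma\ge\max(1,1/\gamma)$. So $M=\lceil10^{-5}N\rceil$ is admissible.
\end{proof}

\subsection{Inexact evaluations}

For a non-atomic $H$, the integrals will usually come from quadrature. The method tolerates this, and the accuracy it needs is only polynomial in $\ep$.

\begin{proposition}\label{inexact}
There is an absolute $\kappa>0$ with the following property. Suppose that, while moving to or working at a target $z_*$, the algorithm receives $\Phi^{(k)}(u)/k!$ with an error $e_k$ such that
\[
|e_k|\le\frac{\kappa\im z_*}{N(\im u)^k}.
\]
Then Theorems \ref{density} and \ref{cost} still hold for the algorithm without rule 0.
\end{proposition}

\begin{proof}
As long as the anchors are valid, $\rho\ge\frac45\im z_*$, so $|e_k|\le2\kappa\rho/(Ny^k)$. In particular, $\Phi'(u)$ and $\rho$ are computed with relative error $O(\kappa)$. A computed Newton step is then the exact step toward a point within $O(\kappa)\im z_*$ of $z_*$. The residual in Lemma \ref{step} becomes $(0.09+O(\kappa))\im z_*$, so the anchors remain valid.

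The value $\sigma_I$ and rule 2 depend only on $u$. In rule 3, the constant $24.88$ stays below $25$. Split intervals have $\rho<21|I|$, which changes only the constants in Lemma \ref{pack}.

Consider rule 1. Let $\Delta(h)=\sum_{k\le r}e_kh^k$, so that $|\Delta(h)|\le3\kappa\rho/N$ for $|h|\le y/4$. As in Lemma \ref{cont}, the equation $\Phi(u+h)+\Delta(h)=z'$ has a unique solution with $|h|<y/4$ whenever $|z'-z|<(\frac18-3\kappa)\rho$. Put $\tilde v(z')=-1/(u+h)$. The computed $P$ is exactly the Taylor polynomial of $\tilde v$ at $z+e_0$. Since $0.061<1/16$, the truncation bound of Lemma \ref{cont} applies to $\tilde v$ on $I$ when $\kappa$ is small.

Finally, $\tilde v(x)=v(x-\Delta(h))$. Cauchy's estimate for $v'$ gives
\[
x|\tilde v(x)-v(x)|\le C\kappa q\im v(z)/N\le C\kappa\gamma\ep .
\]
For small $\kappa$, the total error $(\frac23+C\kappa)\gamma\ep$ is below the allowed $\pi\gamma\ep$.
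\end{proof}

\section{Applications}\label{apps}

\subsection{Moments of the ESD}

For every integrable function $g$ on $[a,b]$, Theorem \ref{density} gives
\[
\Big|\int_a^bg\hat f\,dx-\int_a^bg\,dF\Big|\le\ep\int_a^b\frac{|g(x)|}x\,dx .
\]
This is an explicit version of \cite[Corollary 4.1]{Dob}, valid for every PSD. In particular, integrating the polynomial pieces gives the masses $F([a,x])$, for all $x\le b$ at once, with error at most $\ep\log(b/a)$.

\subsection{The size of the class of limit densities}

Although limit densities can have cube-root zeros, their metric entropy has the same order as that of bounded Lipschitz functions.

\begin{corollary}
Fix $\gamma>0$. Let $\mathcal N(\ep)$ be the least number of uniform balls of radius $\ep$ needed to cover the functions $x\mapsto xf(x)$ on $[a,2a]$, as $H$ ranges over all PSDs. Then $\log\mathcal N(\ep)$ has order $1/\ep$ as $\ep\to0$.
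\end{corollary}

\begin{proof}
Let $M=\lceil10^{-5}N\rceil$. By Lemma \ref{tooth} and rescaling, the $2^M$ combs with $c\in\{-1,1\}^M$ give functions that are pairwise $3\ep$ apart. This is the lower bound.

For the upper bound, run the recursion of Algorithm \ref{alg} with the exact anchors $u=\omega(z_I)$. By \eqref{sum}, the tree, the rules used and the degrees can be encoded in $O(N+\log\Gamma)$ bits.

Write each $P$ in powers of $(x-z_I)/(1.25|I|)$, which has modulus at most $1$ on $I$. By Lemma \ref{cont}, the nonconstant coefficients and the imaginary part of the constant one are at most $\im v(z_I)\le2^r\gamma\ep/a$ in modulus. Round their real and imaginary parts to multiples of $\gamma\ep/(2a(r+1))$. This changes $x\hat f(x)$ by at most $\ep/\pi$, and takes $O((r+1)^2)$ bits per piece. The proof of Theorem \ref{density} bounds the error before rounding by $\ep/\pi$, so the total error is below $\ep$. By \eqref{sum} again, $O(N+\log\Gamma)$ bits suffice.
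\end{proof}

\section{Related Work}\label{related}

\subsection{\textsc{Spectrode} and QuEST}

The closest work is \cite{Dob}, which poses the problem in the form studied here. Theorem \ref{support} and the first part of Corollary \ref{global} give its three convergence claims, with explicit error bounds, for our method in place of \textsc{Spectrode}. We do not analyze \textsc{Spectrode} itself.

The QuEST implementation of Ledoit and Wolf \cite{LW} works in the variable $u$ for atomic PSDs. It finds the gaps by convexity, and solves $\varphi=1$ on a prescribed grid. Our support step follows theirs. Couillet and Hachem \cite{CH} bound the number of support components for general PSDs.

\subsection{Newton methods}

Leeb \cite{Leeb} computes the top edge, and the Stieltjes transform to its right, at a cost linear in the number of atoms. His model is the more general separable one. Chhaibi, Daouda and Kahn \cite{CDK} chain Newton basins down from a point with large imaginary part, and prove convergence at any fixed $z\in\C^+$ when the inverse transform is rational. We move anchors in the same spirit. These results concern individual values, rather than uniform approximation of the density.

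\subsection{Series and contour methods}

Olver and Nadakuditi \cite{ON} and Cortinovis and Ying \cite{CY} compute more general free convolutions. For compactly supported laws, their expansions assume a single support interval with square-root edges. Under analyticity assumptions, the quadratures in \cite{CY} converge exponentially. Our result is specific to the Marchenko--Pastur map, but it needs no assumption on the shape of the spectrum.

\subsection{Sources of the techniques}

The description of $\Omega$ and the positivity of $\re\Phi'$ parallel Biane's analysis of semicircular convolution \cite{Biane}. Smale \cite{Smale} used univalent functions to control Newton's method, and Schleicher \cite{Sch} counted Newton steps by the area they occupy. Bishop \cite{Bishop} represents conformal maps by series on Whitney-type decompositions. The null-space argument in Theorem \ref{lower} is standard in information-based complexity \cite{TWW}. The contribution here is to obtain from Lemma \ref{key} a stopping rule valid for every PSD, and to match the resulting cost with the paired comb.

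\end{document}
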